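# The Exact Approximation Threshold of Coupled Nuclear Norm Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled nuclear norms turn the joint completion of tensors with a common mode into a convex program. We ask how well this program can be solved in polynomial time when each tensor is easy to complete alone but there are many tensors. For every fixed size of the uncoupled modes, the threshold is exactly the Gaussian cotype constant of the spectral norm on those modes. Every larger approximation ratio is achieved by a semidefinite program, and no smaller ratio is achievable unless P = NP. The lower bound applies even to algorithms that only fill in the missing entries, without giving a decomposition or the value of the norm. For coupled matrices the threshold is $\sqrt{\pi/2}$. For evaluating the norm of tensors of CP rank $r$ it is $(1+o(1))\sqrt{r/(2\ln r)}$.

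## 1 Introduction

This paper studies the computational cost of coupling in convex tensor completion. Wimalawarne and Mamitsuka (2018) proposed coupled nuclear norms, which let tensors share CP factors along a common mode, as a replacement for norms built from unfoldings. They left scalable optimization and the analysis of more than two tensors as future work.

The nuclear norm of one tensor is already NP-hard to compute (Friedland and Lim, 2018), so the cost of coupling has to be isolated. We do this by fixing the dimensions of the uncoupled modes. A single tensor can then be completed within a factor $1+\varepsilon$ of the minimum nuclear norm in polynomial time. Our question is: *what is the best achievable factor once many such tensors are coupled?*

We determine this factor for every format. We also show that a reweighted trace norm of the concatenated unfoldings attains it exactly for matrices, and up to a factor depending only on the order for tensors. In the worst case, therefore, efficient minimization of the coupled nuclear norm can do little better than unfolding.

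Our notation is as follows. The uncoupled modes have dimensions $\mathbf d=(d_1,\dots,d_p)$ with $d_1\le\dots\le d_p$. We put $D=d_1\cdots d_{p-1}$, so $D=1$ for matrices. A tuple $\mathcal W=(\mathcal W_1,\dots,\mathcal W_m)$ consists of tensors in $\mathbb R^n\otimes\mathbb R^{\mathbf d}$ coupled on mode 1. The mode-1 unfolding of $\mathcal W_e$ is $W_e$, and $\mathcal A_e(x)$ means $\mathcal A_e\times_1x$. The tensor spectral and nuclear norms are $\|\cdot\|_\sigma$ and $\|\cdot\|_*$. Standard Gaussian vectors are denoted by $g,g'$, and $\mu_k=\mathbb E\max_{j\le k}|g_j|\sim\sqrt{2\ln k}$. All inputs and outputs are rational.

## 2 Review of Coupled Norms and Their Complexity

### 2.1 Convex Coupled Norms

Wimalawarne et al. (2018) couple tensors through the trace norm of concatenated unfoldings. Wimalawarne and Mamitsuka (2018) instead describe a set of tensors with common factors, and note that this description is not literally a norm. We use the norm generated by the rank-one members of their set, which are also the directions of their Frank–Wolfe method. Their regularization parameters are absorbed by rescaling the tensors.

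An *atom* is a tuple $(x\otimes Z_1,\dots,x\otimes Z_m)$ with $\|x\|_2\le1$ and all $\|Z_e\|_*\le1$. The *coupled nuclear norm* $\|\cdot\|_{\rm cn}$ has the convex hull of the atoms as its unit ball. Requiring the $Z_e$ to have rank one gives the same hull. The dual norm is the *coupled spectral norm* that appears in their risk analysis:

$$\|\mathcal A\|_{\rm cs}=\max_{\|x\|_2\le1}\sum_{e=1}^m\|\mathcal A_e(x)\|_\sigma .\tag{1}$$

### 2.2 Hardness of Norm Approximation

Maximization problems such as (1) are well studied. For scalar-valued $\mathcal A_e$, this is the little Grothendieck problem. Nesterov (1998) gave the ratio $\sqrt{\pi/2}$. Briët et al. (2017), building on Guruswami et al. (2012), proved it optimal and gave a hardness criterion for general target norms. Their work is the closest to ours, and we claim no new threshold for (1). Bhattiprolu et al. (2021) relate such maximization problems to type and cotype, and Peregudin (2026) gives sharp thresholds for common-subspace volumes.

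These results do not give hardness factors for $\|\cdot\|_{\rm cn}$. The ellipsoid reduction between a norm and its dual (Grötschel et al., 1988), used by Friedland and Lim (2018), needs an error that vanishes with the dimension.

A standard example shows that no black-box reduction works at constant error. Take the convex hull of the Euclidean ball and $\pm Rv$, where $v$ is a random unit vector with first coordinate $\delta$. On any fixed query, its norm is within $1+O(\delta^2)$ of the Euclidean norm, except with exponentially small probability. Yet the first basis vector has dual norm at least $R\delta$.

Completion adds a further difficulty. In rank-constrained completion (Hardt et al., 2014), a reduction can factor the returned matrix and decode the factors. Here it receives only a tuple of tensors, whose norm it cannot even estimate to the required accuracy.

## 3 Proposed Method: Coupled Completion via Semidefinite Relaxation

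Fix $\varepsilon>0$. Choose a finite symmetric set $T$ of rational tensors in the nuclear unit ball of $\mathbb R^{\mathbf d}$ such that $(1+\varepsilon)\operatorname{conv}T$ contains that ball.

For one tensor, minimizing $\sum_{Z\in T}\|w_Z\|_2$ over representations $\sum_Zw_Z\otimes Z$ approximates the nuclear norm within $1+\varepsilon$. See Chen et al. (2026) for such discretizations. For a tuple, let $\|\mathcal W\|_{\rm sdp}$ be the least $\lambda$ for which there are $X$, $M_e=(w_{e,Z})_{Z\in T}$ and $\omega_e\in\mathbb R^T$ satisfying, for every $e$,

$$\mathcal W_e=\sum_{Z\in T}w_{e,Z}\otimes Z,\qquad
\begin{pmatrix}X&M_e\\M_e^\top&\operatorname{diag}\omega_e\end{pmatrix}\succeq0,\qquad
\operatorname{tr}X\le\lambda,\qquad \sum_Z\omega_{e,Z}\le\lambda.\tag{2}$$

A second relaxation reweights the concatenated unfoldings:

$$\|\mathcal W\|_{\rm unf}=\max_{\omega\ge0,\ \sum_e\omega_e=1}\big\|[\sqrt{\omega_1}W_1;\dots;\sqrt{\omega_m}W_m]\big\|_{\rm tr}.\tag{3}$$

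It has a semidefinite description of polynomial size even when $\mathbf d$ is part of the input.

### 3.1 Approximate Coupled Completion

We consider two tasks, each with a ratio $\rho\ge1$.

- **Evaluation.** Given $\mathcal W$, output a number between $\|\mathcal W\|_{\rm cn}$ and $\rho\|\mathcal W\|_{\rm cn}$.
- **Completion.** Given values on a set of observed entries, output a tuple that agrees with them and whose coupled nuclear norm is at most $\rho$ times the minimum possible.

Our algorithms evaluate (2) or (3), or minimize them over the missing entries.

## 4 Theoretical Analysis

The Gaussian cotype 2 constant of the spectral norm, in its first-moment form, is

$$\kappa(\mathbf d)=\sup\frac{\big(\sum_j\|B_j\|_\sigma^2\big)^{1/2}}{\mathbb E\big\|\sum_jg_jB_j\big\|_\sigma},\tag{4}$$

where the supremum is over finite nonzero families in $\mathbb R^{\mathbf d}$. The following theorems are proved in the Appendix.

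**Theorem 1.** *Fix $\mathbf d$, and let $n$ and $m$ be part of the input. For every $\rho>\kappa(\mathbf d)$, Evaluation and Completion have deterministic polynomial-time algorithms with ratio $\rho$. If either has such an algorithm for some $\rho<\kappa(\mathbf d)$, then $\mathrm P=\mathrm{NP}$.*

**Theorem 2.** *For every format and every tuple,*

$$\|\mathcal W\|_{\rm unf}\le\|\mathcal W\|_{\rm cn}\le\sqrt{\pi D/2}\,\|\mathcal W\|_{\rm unf},$$

*and*

$$\max\big\{\sqrt{\pi/2},\ \sqrt D/p\big\}\le\kappa(\mathbf d)\le\sqrt{\pi D/2}.$$

Thus the ratio achieved by (3) is optimal for matrices, and within a factor $p\sqrt{\pi/2}$ of optimal in general. The next theorem bounds the CP rank instead of the dimensions.

**Theorem 3.** *Fix $p\ge2$ and $r$, and consider tuples of tensors of arbitrary dimensions, each of CP rank at most $r$. Evaluation is solvable in polynomial time for*

$$\rho>\min_{1\le k\le r}\Big(\sqrt r/\mu_k+\sqrt{\pi k/2}\Big),$$

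*and is NP-hard for $\rho<\sqrt r/\mu_r$. Both bounds are $(1+o(1))\sqrt{r/(2\ln r)}$ as $r\to\infty$.*

The lower bounds start from an idea of Guruswami et al. (2012) and Briët et al. (2017). They encode consistency in a linear subspace and use the central limit theorem to separate sparse vectors from spread ones. We add three steps.

First, the input must be an average of atoms built from a satisfying assignment that the reduction does not know. We arrange this with proofs whose pairwise marginals do not depend on the assignment. The idea comes from zero-knowledge proofs (Dwork et al., 1992), and our gadget uses additive sharing in the style of Ishai et al. (2003). Broadbent and Grilo (2020) used local simulation similarly for the quantum marginal problem, at inverse-polynomial accuracy.

Second, we amplify the gap by a tensor power of the subspace, which keeps the marginals computable. Tensoring is familiar from coding theory (Dumer et al., 2003). Lemma 4 gives the estimate needed here, starting from only the basic PCP theorem.

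Third, we encode several formulas in one instance. The observed entries are the same whichever formula is satisfiable, but any good completion identifies a formula that can safely be discarded. A pruning argument of the kind used by Selman (1979) and Ogihara (1995) then decides satisfiability.

## 5 Examples

The table lists some instances of Theorems 1 and 2.

| Format of each tensor | Ratio for one tensor | Threshold for many coupled tensors |
|---|---|---|
| $n\times d$ | $1+\varepsilon$ | exactly $\sqrt{\pi/2}$ |
| $n\times d\times d$ | $1+\varepsilon$ | between $\sqrt d/2$ and $\sqrt{\pi d/2}$ |
| $n\times20\times20$ | $1+\varepsilon$ | between $2.23$ and $5.61$ |
| $n\times d\times d\times d$ | $1+\varepsilon$ | between $d/3$ and $d\sqrt{\pi/2}$ |

The first row includes $d=1$. It therefore also gives the exact threshold for the classical projective norm on $\ell_2^n\otimes\ell_\infty^m$.

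## 6 Conclusion and Future Work

Coupling makes nuclear norm completion hard to approximate even when every individual problem is easy, and the loss is exactly a cotype constant.

Our lower bounds use many tensors and worst-case observation patterns. They concern the objective value, so they do not rule out statistical gains under random sampling. It remains open to find $\kappa(\mathbf d)$ in closed form for general tensors, and to close the lower-order gap in Theorem 3.

# Appendix

## A Dual Norm and Gaussian Estimates

For $X\succeq0$, equation (1) and the bound $\mathbb E\|X^{1/2}g\|_2\le\sqrt{\operatorname{tr}X}$ give

$$\sum_e\mathbb E\|\mathcal A_e(X^{1/2}g)\|_\sigma\le\sqrt{\operatorname{tr}X}\,\|\mathcal A\|_{\rm cs}.\tag{5}$$

If $f$ is a seminorm and $C$ is a contraction, then

$$\mathbb Ef(Cg')\le\mathbb Ef(g).\tag{6}$$

This follows from Jensen's inequality, since $g$ is distributed as $Cg'$ plus an independent centered vector.

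Every centered Gaussian tensor $G\in\mathbb R^{\mathbf d}$ satisfies

$$(\mathbb E\|G\|_{\rm F}^2)^{1/2}\le\sqrt{\pi/2}\;\mathbb E\|G\|_{\rm F}\le\sqrt{\pi D/2}\;\mathbb E\|G\|_\sigma.\tag{7}$$

For the first inequality, diagonalize the covariance and use $(\sum\lambda_jg_j^2)^{1/2}\ge\sum\lambda_j|g_j|$ when $\sum\lambda_j=1$. For the second, each of the $D$ fibers along the last mode has length at most $\|G\|_\sigma$.

*Proof of Theorem 2.* For an atom, the matrix in (3) has rank at most one and Frobenius norm at most one. Hence $\|\cdot\|_{\rm unf}\le\|\cdot\|_{\rm cn}$.

Recall that $\|M\|_{\rm tr}^2=\inf\operatorname{tr}(M^\top X^{-1}M)$ over $X\succ0$ of trace one. By the minimax theorem,

$$\|\mathcal W\|_{\rm unf}^2=\inf_X\max_e\|X^{-1/2}W_e\|_{\rm F}^2,$$

which is a semidefinite program by Schur complements. For any such $X$, Cauchy–Schwarz and (7) give

$$\langle\mathcal A_e,\mathcal W_e\rangle\le\|X^{-1/2}W_e\|_{\rm F}\sqrt{\pi D/2}\;\mathbb E\|\mathcal A_e(X^{1/2}g)\|_\sigma.$$

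Summing over $e$, applying (5) and using duality proves the norm comparison.

Applying (7) to $\sum g_jB_j$ gives $\kappa\le\sqrt{\pi D/2}$, and a family with one member gives $\kappa\ge\sqrt{\pi/2}$.

Finally, take the standard basis in (4). For unit vectors we have $\|\bigotimes x_i-\bigotimes y_i\|_{\rm F}^2\le\sum\|x_i-y_i\|_2^2$, by repeated use of $1-ab\le(1-a)+(1-b)$ on $[-1,1]$. The Sudakov–Fernique inequality therefore bounds the denominator by $\sum\sqrt{d_i}\le p\sqrt{d_p}$. The numerator is $\sqrt{Dd_p}$. ∎

The next lemma is a Dvoretzky–Rogers argument.

**Lemma 1.** *If $f$ is a seminorm on $\mathbb R^r$, $\sum_ic_ic_i^\top\preceq I$ and $1\le k\le r$, then*

$$\Big(\sum_if(c_i)^2\Big)^{1/2}\le\Big(\sqrt r/\mu_k+\sqrt{\pi k/2}\Big)\mathbb Ef(g).$$

*Proof.* Choose orthonormal vectors $v_1,\dots,v_r$, each maximizing $f$ among unit vectors orthogonal to its predecessors. Write $g=\sum g_jv_j$. Conditioning on the $|g_j|$ and averaging over signs gives

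$$\mathbb Ef(g)\ge\mathbb E\max_j|g_j|f(v_j)\ge\mu_lf(v_l)\qquad\text{for every }l.$$

Split each $c_i$ into its components in $\operatorname{span}(v_1,\dots,v_k)$ and the orthogonal complement. By the triangle inequality, the left side in the lemma is at most $\sqrt k\,f(v_1)+\sqrt r\,f(v_k)$. Now use $\mu_1=\sqrt{2/\pi}$. ∎

## B Optimization

*Proof of the algorithmic part of Theorem 1.* An atom with all $Z_e\in T$ satisfies (2) with $\lambda=1$, $X=xx^\top$ and $\omega_e$ the indicator of $Z_e$. By convexity, $\|\mathcal W\|_{\rm sdp}\le(1+\varepsilon)\|\mathcal W\|_{\rm cn}$.

Conversely, take a solution of (2). Positivity of the block matrix gives $M_e=X^{1/2}C_e(\operatorname{diag}\omega_e)^{1/2}$ for a contraction $C_e$, whose columns $c_{e,Z}$ can be taken in the range of $X$. Thus

$$\mathcal W_e=\sum_Z\sqrt{\omega_{e,Z}}\,X^{1/2}c_{e,Z}\otimes Z.\tag{8}$$

For any $\mathcal A$, put $f_e(c)=\|\mathcal A_e(X^{1/2}c)\|_\sigma$. By Cauchy–Schwarz, (4) and (6),

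$$\langle\mathcal A_e,\mathcal W_e\rangle\le\sqrt\lambda\Big(\sum_Zf_e(c_{e,Z})^2\Big)^{1/2}\le\sqrt\lambda\,\kappa\,\mathbb Ef_e(C_eg')\le\sqrt\lambda\,\kappa\,\mathbb Ef_e(g).\tag{9}$$

Summing and using (5) gives $\|\mathcal W\|_{\rm cn}\le\kappa\|\mathcal W\|_{\rm sdp}$.

It remains to solve (2), imposing the equations only at observed entries in the case of Completion. The program has polynomial size and is strictly feasible after these equations are eliminated. Up to constants, its optimum lies between the largest absolute observed value and the sum of the absolute observed values. The ellipsoid method therefore finds a feasible solution within $1+\varepsilon$ of the optimum in polynomial time. ∎

*Proof of the algorithmic part of Theorem 3.* Applying contractions to the uncoupled modes, separately for each $e$, maps atoms to atoms. We can therefore restrict each such mode to the span of its fibers without changing the norm. This reduces the format to $(r,\dots,r)$. Using nearly orthonormal rational bases costs an arbitrarily small factor.

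In (8), the tensor $\sum_Z\sqrt{\omega_{e,Z}}\,c_{e,Z}\otimes Z$ is obtained by applying the pseudoinverse of $X^{1/2}$ to $\mathcal W_e$. Its mode-1 fibers thus span a space of dimension at most $r$. Projecting every $c_{e,Z}$ onto this space preserves (8) and keeps $C_e$ a contraction. Lemma 1 and (6) now give the outer inequality of (9) with $\sqrt r/\mu_k+\sqrt{\pi k/2}$ in place of $\kappa$. Taking $k=\lceil r/\ln^2r\rceil$ gives the asymptotic value. ∎

## C Proofs of the Lower Bounds

We use the PCP theorem (Arora et al., 1998) in the following form. There are $\gamma_0>0$ and a polynomial-time map from formulas to 3CNF formulas that preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a $\gamma_0$ fraction of the output clauses.

### C.1 A Gaussian Test

**Lemma 2.** *For $\rho<\kappa(\mathbf d)$ there are rational tensors $B_j,Z_j$, $j\in[J]$, with $\sum B_j=0$, $\|Z_j\|_*\le1$ and $\alpha>\rho\beta$, where*

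$$\alpha=\frac1J\sum_j\langle B_j,Z_j\rangle,\qquad\beta=\mathbb E\Big\|\frac1{\sqrt J}\sum_jg_jB_j\Big\|_\sigma.$$

*For any such family and any $\varepsilon>0$ there is $C_1$ such that, for every finite vector $z$ and independent uniform $h(a)\in[J]$,*

$$\mathbb E_h\Big\|\sum_az_aB_{h(a)}\Big\|_\sigma\le(\beta+\varepsilon)\|z\|_2+C_1\|z\|_\infty.\tag{10}$$

*Proof.* Take a family whose ratio in (4) exceeds $\rho$, and perturb it so that the squared norms are rational. Replacing a member $B$ by $l$ copies of $B/\sqrt l$ preserves the ratio. So do rescaling the family and appending its negatives. We may thus assume that all norms equal one and $\sum B_j=0$.

The ratio is then $1/\beta$, and duality gives tensors $Z_j$ with $\alpha=1$. A small rational perturbation preserves the required properties.

For (10), let $\|z\|_2=1$. As $\|z\|_\infty\to0$, the sum converges in law to $J^{-1/2}\sum g_jB_j$ by Lindeberg's theorem. Its second moments are bounded, so its expected norm tends to $\beta$. Hence (10) holds whenever $\|z\|_\infty\le\delta$, for some $\delta>0$. The left side never exceeds $\max_j\|B_j\|_{\rm F}$, so $C_1=\max_j\|B_j\|_{\rm F}/\delta$ suffices. ∎

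### C.2 Proofs with Computable Marginals

Fix $b\ge0$, let $K=2^b$, and let $F_1,\dots,F_K$ be formulas. A *key* is a string of $b$ groups of 21 bits. The parities of the groups specify an index in $[K]$. The key is *true* if the formula with that index is satisfiable, and *false* otherwise.

**Lemma 3.** *There are $\gamma=\gamma(b)>0$ and a polynomial-time construction of a set of proof bits and a set $V$ of tests with the following properties. Each test reads a list of 343 proof bits, whose values form its* label. *Whether it accepts a label depends on at most three specified bits of the key.*

1. *For a false key, every proof is rejected by at least $\gamma|V|$ tests.*
2. *For every key $s$ one can compute rational numbers $R_s[(u,a),(v,a')]$ that depend only on the key bits used by $u$ and $v$. If $s$ is true, there is a random proof, always accepted by all tests, for which this number is the probability that $u$ has label $a$ and $v$ has label $a'$.*

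*Proof.* We first combine the formulas. Apply the PCP theorem to each $F_i$, using disjoint variables, and add selector variables $y_i$. Replace each clause $l_1\vee l_2\vee l_3$ of the $i$th output by

$$(l_1\vee l_2\vee w)\wedge(\neg w\vee l_3\vee\neg y_i),$$

with $w$ fresh. Add a 3CNF formula of constant size, with auxiliary variables, stating that $y$ is the indicator of the index of the key. Repeat clauses so that these $K+1$ parts have equal size.

For a true key, the resulting formula is satisfiable. For a false key with index $i$, an assignment either violates the last part, or has $y_i=1$ and violates at least a $\gamma_0/2$ fraction of part $i$. In both cases it violates a fraction of all clauses that is bounded below in terms of $b$.

We next hide the assignment, working over $\mathbb F_2$. Represent each non-key variable $\xi$ by seven proof bits, called shares, with $\xi=\sum_{j=1}^7\xi^{(j)}$. For a key bit, let all seven symbols $\xi^{(j)}$ stand for that bit. A clause states that $\prod_{k=1}^3(\xi_k+\epsilon_k)=0$ for constants $\epsilon_k$. Since seven is odd, this is equivalent to

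$$\sum_{\mathbf j\in[7]^3}c_{\mathbf j}=0,\qquad c_{\mathbf j}=\prod_{k=1}^3\big(\xi_k^{(j_k)}+\epsilon_k\big).$$

Give each clause a $3\times343$ table of further proof bits. Three row tests check that the rows have even parity. For each $\mathbf j$, a column test checks that column $\mathbf j$ sums to $c_{\mathbf j}$. Short lists of bits are padded by repetition. If all 346 tests accept, the clause holds, which proves property 1.

For a true key, take a satisfying assignment and share each variable uniformly at random. Then choose the tables independently and uniformly among those that pass their tests. Given the shares, any two rows of a table are independent uniform vectors of even parity. The third row is determined by the columns and is automatically even.

Two tests read at most six shares, so these shares are independent and uniform. In each table they touch, choose a row that neither of them reads as a row test. Their joint labels can be generated as follows:

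1. Draw the shares that are read uniformly.
2. Draw the other two rows of each table uniformly with even parity.
3. Fill in the entries read from the chosen row using the column equations.

This procedure has constant size and uses only the key bits of the two tests. It does not use the assignment. We let it define $R_s$ for every key, which proves property 2. ∎

### C.3 Control of Large Coordinates

Let $q=2^{343}$ and identify labels with $[q]$. Let $L\subseteq\mathbb R^{V\times[q]}$ be the subspace of vectors $y$ for which there are numbers $\tau$ and $\zeta_w$, one for each proof bit $w$, such that

$$\sum_ay_{u,a}=\tau\ \text{ for all }u,\qquad\sum_aa_ky_{u,a}=\zeta_w\ \text{ whenever the $k$th bit read by $u$ is }w.$$

The indicator vector of the labels of any proof lies in $L$.

Suppose the key is false, and take $y\in L$ with $\tau=1$. Round each $\zeta_w$ to a nearest element of $\{0,1\}$. Consider a test $u$ that rejects the resulting proof, and let $a^*$ maximize $|y_{u,a}|$, so that $|y_{u,a^*}|\ge1/q$. If all other entries of $y_u$ have absolute value below $1/(2q)$, then

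$$|\zeta_w-a_k^*|=\Big|\sum_a(a_k-a_k^*)y_{u,a}\Big|<\tfrac12$$

for every bit read by $u$. In that case $a^*$ is the label of $u$ in the rounded proof, so it is rejected. By scaling, we obtain the following for every $y\in L$ and every false key.

> **(∗)** For at least $\gamma|V|$ tests $u$, either the second largest absolute entry of $y_u$, or the absolute entry at some rejected label, is at least $|\tau|/(2q)$.

Now fix $t$, and put $U=V^t$ and $\Lambda=[q]^t$. From here on, $s$ denotes a $t$-tuple of keys, so $s\in\Sigma=\{0,1\}^N$ with $N=21bt$. We use the following objects:

- $P$ is the orthogonal projection of $\mathbb R^{U\times\Lambda}$ onto $L^{\otimes t}$. It is rational and computable in polynomial time.
- $Q_s$ is the coordinate projection that keeps $(u,a)$ when, for every $j$, test $u_j$ accepts $a_j$ under the $j$th key.
- $R_s$ is the tensor product of the $t$ matrices from Lemma 3.
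- $I(u)\subseteq[N]$ is the set of key bits used by $u$. It contains at most three bits of each group.

If all keys in $s$ are true, $t$ independent random proofs give a labeling $\ell:U\to\Lambda$ whose indicator vector satisfies

$$Q_sP\mathbf1_\ell=\mathbf1_\ell,\qquad\mathbb E\,\mathbf1_\ell\mathbf1_\ell^\top=R_s.\tag{11}$$

Call $s$ *bad* if at least $t/2$ of its keys are false.

**Lemma 4.** *There is $C_0=C_0(b)$ such that, for every bad $s$ and every $x$,*

$$\sum_{u\in U}\|(Q_sPx)_u\|_\infty^2\le\frac{C_0}t\|x\|_2^2.$$

*Proof.* We may assume $x\in L^{\otimes t}$. A *line in direction $j$* is a set of $q$ labels in $\Lambda$ that agree outside coordinate $j$. For the block $x_u\in\mathbb R^\Lambda$ define three quantities, with empty maxima equal to zero:

- $\phi_j(u)$ is the maximum, over lines in direction $j$, of the second largest absolute entry on the line.
- $\psi_j(u)$ is the largest absolute entry at a label rejected in coordinate $j$ and in no other.
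- $M_j(u)$ is the largest absolute value of a line sum in direction $j$, among lines whose other coordinates are all accepted.

We claim that

$$\sum_j\psi_j(u)^2\le\|x_u\|_2^2,\qquad\sum_j\phi_j(u)^2\le\|x_u\|_2^2.\tag{12}$$

The first inequality holds because different $j$ involve disjoint sets of labels.

For the second we use the forest argument of Bondy (1972). Fix $\delta>0$. For every $j$ with $\phi_j(u)\ge\delta$, join two labels that differ only in coordinate $j$ and both carry absolute entries at least $\delta$. These edges have distinct directions, so they contain no cycle. Hence

$$\#\{j:\phi_j(u)\ge\delta\}\le\#\{a:|x_{u,a}|\ge\delta\}.$$

Integrating against $2\delta\,d\delta$ proves (12).

Next, consider the line in direction $j$ through the largest accepted entry of $x_u$. If that entry is not the largest on the line, it is at most $\phi_j(u)$. Otherwise all other entries on the line are at most $\phi_j(u)$. In both cases,

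$$\|(Q_sx)_u\|_\infty\le M_j(u)+q\phi_j(u).\tag{13}$$

Fixing all tests and labels outside coordinate $j$ gives a slice of $x$ that lies in $L$. Its line sums all equal $\tau$, so $M_j(u)$ does not depend on $u_j$. If the $j$th key is false, apply (∗) to the slice that attains $M_j$. Summing over the other tests gives

$$c\sum_uM_j(u)^2\le\sum_u\big(\phi_j(u)^2+\psi_j(u)^2\big),\qquad c=\frac{\gamma}{4q^2}.$$

Square (13), sum over $u$ and over the coordinates with false keys, and use (12). This gives

$$\frac t2\sum_u\|(Q_sx)_u\|_\infty^2\le(4/c+2q^2)\|x\|_2^2.\qquad∎$$

### C.4 Control of Fourier Sums

Write $\chi_\eta(s)=(-1)^{\eta\cdot s}$. Let $H\subseteq[N]$ contain seven uniformly chosen bits from each group of 21, independently across groups. Then $\mathbb P(\Delta\subseteq H)\le3^{-|\Delta|}$ for every $\Delta\subseteq[N]$. We need a fourth-moment estimate of Bonami type.

**Lemma 5.** *For $y:\Sigma\to\mathbb R$ and uniform $\eta\in\Sigma$,*

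$$\mathbb E_{H,\eta}\sum_{w\in\{0,1\}^{H^c}}\Big(\sum_{s:\,s|_{H^c}=w}\chi_\eta(s)y(s)\Big)^4\le\Big(\sum_sy(s)^2\Big)^2.$$

*Proof.* Expand the fourth power. Only quadruples with $s^1+s^2+s^3+s^4=0$ survive. Each has weight $\mathbb P(\Delta\subseteq H)$, where $\Delta$ is the set of positions at which the four strings are not all equal. The left side is therefore at most

$$\sum_{s^1,\dots,s^4}\ \prod_{k=1}^4|y(s^k)|\ \prod_{i=1}^N\frac{\delta^i_{12}\delta^i_{34}+\delta^i_{13}\delta^i_{24}+\delta^i_{14}\delta^i_{23}}3,$$

where $\delta^i_{kl}$ indicates $s^k_i=s^l_i$.

This is an average over the choices of one of three pairings at each position. A choice splits the positions into three classes. Write $|y(s)|=Y_a[i,j]$, where $a,i,j$ are the restrictions of $s$ to these classes. The sum for this choice is

$$\sum_{a,a'}\operatorname{tr}\big((Y_a^\top Y_{a'})^2\big)\le\sum_{a,a'}\|Y_a\|_{\rm F}^2\|Y_{a'}\|_{\rm F}^2=\|y\|_2^4.\qquad∎$$

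### C.5 The Completion Instance

The coupled mode is indexed by $(\theta,u,a)\in\Sigma\times U\times\Lambda$. There is one tensor for each $e=(v,H,\eta,h)$, where $v\in U$, $H$ is as above, $\eta\in\Sigma$, and

$$h:\{0,1\}^{H^c}\times\Lambda\to[J].$$

We abbreviate $h(s|_{H^c},a)$ to $h(s,a)$. For fixed $b,t,J$, both $n$ and $m$ are polynomial in the size of the formulas.

The slice $(\theta,u,a)$ of tensor $e$ is **observed** exactly when $\theta+\eta$ is supported in $H^c\cup I(v)$. Its value is

$$\mathbb E_s\Big[\chi_{\theta+\eta}(s)\sum_{a'}R_s[(u,a),(v,a')]\,Z_{h(s,a')}\Big],\qquad s\text{ uniform in }\Sigma.\tag{14}$$

We also define dual tuples. For $x=(x_\theta)_{\theta\in\Sigma}\in\mathbb R^n$, put

$$\hat x(s)=2^{-N}\sum_\theta\chi_\theta(s)x_\theta,\qquad y_s=Q_sP\hat x(s).$$

For $S\subseteq\Sigma$, define $\mathcal A^S$ by

$$\mathcal A^S_e(x)=\frac1m\sum_{s\in S}\sum_{a}\chi_\eta(s)\,y_s[v,a]\,B_{h(s,a)}.\tag{15}$$

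These tuples are computable in polynomial time and additive over disjoint sets $S$. Put $\nu=\sqrt{2^N|U|}$.

**Lemma 6.** *If some $F_i$ is satisfiable, then some completion has coupled nuclear norm at most $\nu$, and every completion $\mathcal W$ satisfies $\langle\mathcal A^\Sigma,\mathcal W\rangle=\alpha$.*

*Proof.* Draw $s$ uniformly subject to all $t$ keys having index $i$, and then draw $\ell$ as in (11). Put

$$x_\theta=\chi_\theta(s)\mathbf1_\ell,\qquad Z_e'=\chi_\eta(s)Z_{h(s,\ell(v))},\qquad\mathcal W_e^0=\mathbb E[x\otimes Z_e'].$$

Since $\|x\|_2=\nu$, we have $\|\mathcal W^0\|_{\rm cn}\le\nu$.

The slices of $\mathcal W^0$ are given by (14), with this conditioned law of $s$ in place of the uniform law. For an observed slice, the integrand depends only on the bits in $H^c\cup I(u)\cup I(v)$. In each group, $H$ has seven bits and $I(u)\cup I(v)$ has at most six. The integrand thus ignores at least one bit of every group, so conditioning on the parities does not change its mean. Hence $\mathcal W^0$ is a completion.

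For the vector $x$ above, $\hat x(s')$ equals $\mathbf1_\ell$ when $s'=s$ and vanishes otherwise. By (11), $\mathcal A_e^\Sigma(x)=m^{-1}\chi_\eta(s)B_{h(s,\ell(v))}$. Averaging over $h$ gives $\langle\mathcal A^\Sigma,\mathcal W^0\rangle=\alpha$.

Finally, the slice $(\theta,u,a)$ of $\mathcal A_e^\Sigma$ is the Fourier coefficient at $\theta+\eta$ of

$$s\mapsto\frac1m\sum_{a'}(Q_sP)[(v,a'),(u,a)]\,B_{h(s,a')}.$$

This function depends only on the bits in $H^c\cup I(v)$. So $\mathcal A^\Sigma$ vanishes on unobserved slices, and has the same inner product with every completion. ∎

**Lemma 7.** *If every $s\in S$ is bad, then*

$$\nu\,\|\mathcal A^S\|_{\rm cs}\le\beta+\varepsilon+C_1(C_0/t)^{1/4}.$$

*Proof.* Let $\|x\|_2=\nu$, so that $\sum_s\|\hat x(s)\|_2^2=|U|$. Define

$$f_2(v)=\sum_{s\in S}\|y_s[v,\cdot]\|_2^2,\qquad f_\infty(v)=\sum_{s\in S}\|y_s[v,\cdot]\|_\infty^2.$$

Then $\mathbb E_vf_2\le1$, and Lemma 4 gives $\mathbb E_vf_\infty\le C_0/t$.

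For given $v,H,\eta$, let $z$ have coordinates

$$z_{w,a}=\sum_{s\in S:\ s|_{H^c}=w}\chi_\eta(s)y_s[v,a].$$

By (15) and (10),

$$\sum_e\|\mathcal A_e^S(x)\|_\sigma\le(\beta+\varepsilon)\,\mathbb E\|z\|_2+C_1\mathbb E\|z\|_\infty.$$

Orthogonality of the characters gives $\mathbb E_\eta\|z\|_2^2=f_2(v)$, so $\mathbb E\|z\|_2\le1$. Applying Lemma 5 for each $a$ gives

$$\mathbb E_{H,\eta}\|z\|_4^4\le\sum_a\Big(\sum_{s\in S}y_s[v,a]^2\Big)^2\le f_\infty(v)f_2(v).$$

By Hölder's inequality, $\mathbb E\|z\|_\infty\le\mathbb E_v(f_\infty f_2)^{1/4}\le(C_0/t)^{1/4}$. ∎

### C.6 Final Bounds

*Hardness of Completion in Theorem 1.* Suppose there is a polynomial-time algorithm with ratio $\rho<\kappa(\mathbf d)$. Take the family of Lemma 2, and choose $\varepsilon$ and $K=2^b$ so that

$$(1-1/K)\alpha>\rho(\beta+2\varepsilon).\tag{16}$$

Then choose $t$ so that $C_1(C_0/t)^{1/4}\le\varepsilon$.

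Partition $\Sigma$ into $S_1,\dots,S_K$ according to the most frequent index among the $t$ keys, breaking ties by a fixed rule. Given $F_1,\dots,F_K$, run the algorithm on (14) to obtain $\mathcal W$. Select an index $i$ that minimizes $\langle\mathcal A^{S_i},\mathcal W\rangle$.

We claim that $F_i$ is not the only satisfiable formula. Suppose it were. Every $s\notin S_i$ has at least $t/2$ keys with index other than $i$, and is therefore bad. Lemma 6 gives $\|\mathcal W\|_{\rm cn}\le\rho\nu$, and shows that the $K$ inner products sum to $\alpha$. With Lemma 7 we obtain

$$(1-1/K)\alpha\le\langle\mathcal A^{\Sigma\setminus S_i},\mathcal W\rangle\le\rho(\beta+2\varepsilon),$$

which contradicts (16).

From any $K$ formulas we can thus discard one in polynomial time without changing whether some formula is satisfiable. To decide satisfiability of a formula $F$, start with the list $\{F\}$. For each variable in turn, replace every member by its two restrictions, and then discard members until fewer than $K$ remain. This takes at most $K$ calls per variable. At the end all members are constants, and $F$ is satisfiable exactly when one of them is true. Hence $\mathrm P=\mathrm{NP}$. ∎

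*Hardness of Evaluation in Theorem 1.* Use one formula $F$ and $b=0$. Choose $\varepsilon$ with $\alpha>\rho(\beta+2\varepsilon)$, and choose $t$ as above. Now $\Sigma$ is a single point, and (14) specifies every entry of a tuple $\mathcal W$.

If $\langle\mathcal A^\Sigma,\mathcal W\rangle\ne\alpha$, then $F$ is unsatisfiable by Lemma 6. Otherwise, Lemmas 6 and 7 give

$$\|\mathcal W\|_{\rm cn}\le\nu\ \text{ if $F$ is satisfiable},\qquad\|\mathcal W\|_{\rm cn}\ge\frac{\alpha\nu}{\beta+2\varepsilon}>\rho\nu\ \text{ if it is not}.$$

An algorithm with ratio $\rho$ distinguishes these cases. ∎

*Hardness in Theorem 3.* In the preceding reduction, let the pairs $B_j=Z_j$ range over the $2r$ tensors $\pm\mathbf e_k^{\otimes p}$, where $\mathbf e_1,\dots,\mathbf e_r$ is the standard basis of $\mathbb R^r$. For $p\ge2$, the spectral norm of a diagonal tensor is its largest absolute entry. Hence $\alpha=1$ and $\beta=\mu_r/\sqrt r$.

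By (14), each $\mathcal W_e$ has the form $\sum_{k=1}^rw_k\otimes\mathbf e_k^{\otimes p}$, so its CP rank is at most $r$. The reduction therefore applies to every $\rho<\sqrt r/\mu_r$. ∎
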